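# Depth, Width, and Regularity Needed to Replace Softmax with Sigmoid Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramapuram et al. (2024) proved that sigmoid transformers with four scalar heads per layer are universal approximators, and bounded the Jacobian of a sigmoid head. We show how far these two guarantees can hold together. There are softmax heads with logits in $[0,B]$ such that every depth-$L$ sigmoid network approximating them to small constant error satisfies $w\log(n\Lambda)=\Omega(B^{1/L}/L^5)$. Here $n$ is the sequence length, $w$ is the total value dimension of a layer, and $\Lambda$ bounds the Lipschitz constants of the sublayers and the size of their messages. The bound holds for unrestricted self-attention, bidirectional or causal, with length and token dimension of order $B^{1+1/L}$. It also holds in token dimension three when one query reads a frozen memory. A construction with Lipschitz token-wise maps matches it within a factor $O(L^5\log n)$. Thus, at fixed depth, four scalar sigmoid heads can require $\Lambda=\exp(\Omega(n^{1/(L+1)}))$ to imitate one softmax head whose Lipschitz constant is polynomial. The proof rests on a direct-sum theorem, with advice, for protocols that reveal only sums of messages.

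## 1 Introduction

A softmax head selects its largest logits wherever they lie in their range. Implementations achieve this by subtracting the row maximum. Sigmoid attention scores each pair of tokens separately, and the FlashSigmoid kernel of Ramapuram et al. (2024) gains speed partly by tracking neither the row maximum nor the row sum.

Two theorems in that paper support the substitution. Theorem 3.1 there gives universal approximation with four heads of value dimension one, and Theorem 3.2 bounds the Jacobian of a head in terms of its weights and inputs. Neither says how regular an approximating network can be. We answer this, up to the factor stated above, for the target that a replacement for softmax most needs to reproduce: a softmax layer. **Our results are the following.**

1. We prove a lower bound at every depth for every element-wise attention activation. It covers full self-attention on high-dimensional tokens and frozen-memory attention on low-dimensional tokens, and it grows linearly in the number of softmax heads (Sec. 3.1).
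2. We give a sigmoid construction with the same exponent $1/L$ (Sec. 3.2).
3. We deduce that, at polylogarithmic value width and polynomial $\Lambda$, one softmax head in dimension $\Theta(n)$ can cost $\Theta(\log n/\log\log n)$ sigmoid layers (Sec. 3.3).
4. We prove the underlying direct-sum theorem for multi-round sum protocols (Sec. 4).

## 2 Sigmoid Attention as an Additive Network

All norms are maximum norms and all logarithms are natural. A sigmoid head returns $\sum_j\sigma(\langle q_i,k_j\rangle+b)v_j$ at token $i$, where $\sigma(t)=1/(1+e^{-t})$. Our lower bound uses only the fact that this is a sum of pairwise terms.

> **Definition 2.1.** An *additive network* of depth $L$ and value width $w$ maps tokens $x_1^0,\dots,x_n^0$ to $x_1^L,\dots,x_n^L$ by
> $$o_i^\ell=\sum_{j=1}^n f^\ell_{ij}(x_i^{\ell-1},x_j^{\ell-1})\in\mathbb R^w,\qquad x_i^\ell=g_i^\ell(x_i^{\ell-1},o_i^\ell).$$
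> The states may have any dimension. For $\Lambda\ge1$, the network is *$\Lambda$-regular* if all $f^\ell_{ij}$ and $g_i^\ell$ are $\Lambda$-Lipschitz and $\|f^\ell_{ij}\|\le\Lambda$.

A sigmoid transformer with $h$ heads of value dimension $d_v$ has $w=hd_v$. The definition allows any bias, mask, positional encoding, query-key dimension and feed-forward network. It also allows QK norm, LayerScale and hybrid-norm.

Regularity only needs checking on boxes containing the values that occur, since arguments can be clipped to those boxes. Suppose a sigmoid transformer with ReLU feed-forward layers has inputs, weights and dimensions at most $M$, and normalization stabilizers at least $1/M$. Since $0\le\sigma\le1$, its states grow by a factor $\mathrm{poly}(n,M)$ per layer. It is therefore $\Lambda$-regular with $\log\Lambda=O(L\log(nM))$.

**The target layer.** Fix integers $m,k,H\ge1$ and put
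$$n=2m+k,\qquad N=Hk,\qquad d=k+N+1,\qquad B=3m+\log n.$$
An input encodes a matrix $Z\in\{-1,0,1\}^{N\times m}$ whose rows are indexed by $[H]\times[k]$. Tokens lie in $\mathbb R^k\times\mathbb R^N\times\mathbb R$. For each $j\in[m]$ and $s=\pm1$ there is a *memory token*
$$\Big(0,\ \big(\tfrac{3j+\log n}{B}\,\mathbf 1[Z_{\iota j}=s]\big)_{\iota},\ s\Big).$$
These are followed by the *query tokens* $(e_i,0,0)$, $i\in[k]$.

The layer $\mathcal S_{m,k,H}$ has $H$ softmax heads. Head $\eta$ uses the logit $B\sum_i x_i\,x'_{(\eta,i)}$, which pairs the first block of the attending token $x$ with the second block of $x'$. Its value is the last coordinate of $x'$. On our inputs all logits lie in $[0,B]$.

Let $y_\iota$ be the last nonzero entry of a nonzero row $\iota=(\eta,i)$. In head $\eta$ at query $i$, the other tokens have total weight at most $\sum_{t\ge1}e^{-3t}+e^{-3}<1/9$ times that of the top token. Hence, with or without a causal mask,
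$$|\text{output of head }\eta\text{ at query }i\ -\ y_{(\eta,i)}|\le 1/5. \tag{1}$$
In words, the layer reads the most recent write to each of $N$ registers.

## 3 The Cost of Replacing Softmax

### 3.1 Can Sigmoid Transformers Be Universal and Regular at Once?

**Theorem 3.1 (Lower bound).** *Suppose a $\Lambda$-regular additive network of depth $L$ and value width $w$ approximates $\mathcal S_{m,k,H}$ on every input above, with mean absolute error at most $1/6$ over the $Hk$ outputs at query tokens. Assume one of the following.*

*(a) Self-attention: $k\ge m^{1+1/L}$.*

*(b) Frozen memory: $k=1$, and $f^\ell_{ij}=0$ whenever $i$ is a memory token.*

*Then, for an absolute constant $c>0$,*
$$w\log(n\Lambda)\ \ge\ c\,\frac{H\,m^{1/L}}{L^5}.$$

The proof is in App. B and App. C. Note that $B=\Theta(m)$ whenever $k\le m^2$.

In (a), all tokens may interact in every layer. Memory tokens may preprocess the context, and queries may pool their work. The price of this generality is that $d$ exceeds the resulting bound on $w$. In (b) we have $d=H+2$, so the required value width can be far larger than the token dimension.

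### 3.2 A Nearly Matching Construction

**Theorem 3.2 (Upper bound).** *Consider a layer of $H$ softmax heads with scalar values, whose inputs, weights and dimensions are at most $M$. Suppose that on the inputs of interest its logits lie in $[0,B]$, with $B\ge1$, and its values lie in $[-1,1]$. For all integers $L,h\ge1$ and all $0<\varepsilon\le1/2$, a $\Lambda$-regular network with $L$ layers of $2hH$ scalar sigmoid heads approximates it uniformly within $\varepsilon$, where*
$$\log\Lambda=O\Big(\frac{B^{1/L}}{h}\log(2n)+\log\frac{nhBM}{\varepsilon}\Big).$$
*The token-wise maps use sums, products, clipped logarithms and a division with denominator bounded below.*

The first $L-1$ layers search for the row maximum. The last layer subtracts it and uses $\sigma(t)\approx e^t$ for very negative $t$. The proof is in App. D.

For $\mathcal S_{m,k,H}$ with $k\le m^2$, constant $\varepsilon$ and any $h\le m^{1/L}$, this gives $w\log(n\Lambda)=O(Hm^{1/L}\log(nH))$. Theorem 3.1 is therefore tight within $O(L^5\log(nH))$, across the range from few irregular heads to many regular ones.

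### 3.3 Heads, Regularity and Depth

**Corollary 3.3.** *Take $H=1$ and let $m\to\infty$. Take $k=\lceil m^{1+1/L}\rceil$ in the first two rows and $k=m^2$ in the third, so that $d=\Theta(n)$. Approximating this single softmax head within $1/6$ by an additive network has the following costs.*

| Budget | Necessary | Sufficient with sigmoid heads |
|---|---|---|
| $L$ fixed, $\Lambda=\mathrm{poly}(n)$ | $w=\Omega(n^{1/(L+1)}/\log n)$ | $w=O(n^{1/(L+1)})$ |
| $L$ fixed, $w=4$ | $\log\Lambda=\Omega(n^{1/(L+1)})$ | $\log\Lambda=O(n^{1/(L+1)}\log n)$ |
| $w,\ \log\Lambda=\mathrm{polylog}(n)$ | $L=\Omega(\log n/\log\log n)$ | $L=O(\log n/\log\log n)$ |

*Proof.* The middle column rearranges Theorem 3.1(a). For the last column, apply Theorem 3.2 with $h=\lceil B^{1/L}\rceil$, $h=2$ and $h=\lceil\log n\rceil$, respectively. In the third case take $L=\lceil\log B/\log h\rceil$. ∎

The lower bound in the second row applies to the four-head class of Ramapuram et al. The unmasked target is permutation-equivariant and has Lipschitz constant $O(Bk)=\mathrm{poly}(n)$ on the unit cube. So their universality theorem has no uniform-error strengthening with bounded depth and polynomially regular sublayers, even for this target and with arbitrarily large feed-forward networks.

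## 4 Sum Protocols

In a *sum protocol with advice*, party $j$ holds column $Z_j$ of a matrix with $N$ rows. First, an arbitrary function $R=R(Z)$ with values in a finite set $\mathcal R$ is announced. Then, in round $\ell=1,\dots,L$, everyone learns
$$S_\ell=\sum_jF_{\ell,j}(\Pi_{\ell-1},Z_j)\in G,\qquad\text{where }\Pi_\ell=(R,S_1,\dots,S_\ell).$$
Here $G$ is a finite abelian group and the maps $F_{\ell,j}$ are arbitrary. In particular, they may mix all rows nonlinearly. The output is a function of $\Pi_L$.

**Theorem 4.1.** *There is an absolute $c_0>0$ with the following property. For all integers $L,N,U\ge1$, there is a distribution on matrices in $\{-1,0,1\}^{N\times U^L}$ with nonzero rows such that every $L$-round protocol with*
$$\log|G|\le c_0NU/L^4,\qquad\log|\mathcal R|\le c_0N/L^2$$
*predicts the last nonzero entry of at most $3N/4$ rows in expectation.*

In the application, the sums are the attention outputs of the queries, and the advice contains the attention outputs of the memory tokens.

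**Why sums differ from maxima.** If messages were combined by a coordinate-wise maximum, one round would suffice. Our proof exploits subtraction. Given the rest of the input, the contribution of that rest can be removed from each sum. Consequently, whether round $\ell+1$ exposes a block of columns can be decided from the previous transcript, the block itself, and some blocks to its left. By induction, that information does not tell whether the block is the last nonzero one in a given row. Few blocks are exposed in total, so the last one is usually missed.

## 5 Related Work

The universality proof of Ramapuram et al. (2024) adapts Yun et al. (2020). Castin et al. (2024) study the Lipschitz constant of softmax attention. Rosenbluth et al. (2023) show that sum-aggregation graph networks approximate the maximum with size $O(1/\varepsilon)$ on bounded features, and cannot do so uniformly on unbounded ones. Safran (2026) proves a depth hierarchy for computing the maximum exactly with ReLU networks.

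Communication arguments give lower bounds for one-layer transformers (Sanford et al., 2023; Chakrabarti et al., 2026) and for multi-layer decoders (Chen et al., 2024). Our reduction follows that tradition. Those bounds apply to softmax attention itself, whereas our target is a single softmax layer. To our knowledge, no separation of softmax from element-wise attention with a tight exponent at every depth has been published.

The closest tradeoffs concern finding any nonzero coordinate by adaptive linear queries. Assadi et al. (2020) obtain the exponent $1/L$ for nonnegative real vectors. Chakrabarti and Stoeckl (2021) obtain it for Boolean vectors modulo a fixed integer, and for two rounds of bounded integer queries. Those results are deterministic and concern one instance. Theorem 4.1 concerns the last nonzero entry. It is distributional, allows any finite abelian group, and handles many instances with advice.

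Several ingredients are borrowed. The task is a parallel version of the flip-flop task of Liu et al. (2023). The nested distribution is modeled on round elimination (Miltersen et al., 1998). Using independent summands as noise, with a telescoping entropy bound, is classical (Kaimanovich and Vershik, 1983). The upper bound combines multiway search with the usual log-sum-exp shift.

## 6 Conclusion

A sigmoid network can recover the row maximum by spending heads, depth or regularity. In the two settings of Theorem 3.1, the product of value width and log-regularity must be about $B^{1/L}$ per softmax head, and about this much suffices. No choice of bias or element-wise activation improves the exponent.

## Appendix A: Limitations

1. Theorem 3.1(a) does not constrain unrestricted self-attention with $hd_v\ge d$. There is an obstacle to going much further. By hosting $w$ gates at each token, an additive network can evaluate a depth-$L$ threshold circuit with $nw$ gates and polynomial integer weights. Bounds on $w$ far above the number of bits per token would thus give superlinear gate lower bounds. To our knowledge, these are available for explicit functions only at very small depth (Kane and Williams, 2016).
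2. The results are asymptotic in the logit range, and the constants are not optimized. They do not conflict with the experiments of Ramapuram et al.
3. The token-wise maps of Theorem 3.2 are not restricted to width-four ReLU layers. The lower bound covers both kinds.

## Appendix B: Lower Bound for Sum Protocols

We prove Theorem 4.1. Write $\kappa=\log|G|$ and $\lambda=\log|\mathcal R|$.

If $U<10L$, fill the first column with independent uniform signs and the others with zeros. By Fano's inequality, predicting $3N/4$ signs requires at least $N/8$ nats. The transcript has entropy at most $\lambda+L\kappa\le11c_0N$, which settles this case. From now on assume $U\ge10L$, and put
$$\rho=\frac{5L}{U-1}\le\frac{6L}{U}<1,\qquad\gamma=\frac1{100L}.$$

The proof has four steps:

1. define the distribution (B.1);
2. attach two posteriors to each block of columns (B.2);
3. show that few blocks are flagged as exposed (B.3);
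4. show that the last block of a row is rarely flagged, so its sign stays unpredictable (B.4, B.5).

Let $\mathrm{kl}(p\|q)$ denote the divergence between Bernoulli laws. We use Pinsker's inequality $\mathrm{kl}(p\|q)\ge2(p-q)^2$ and the bound $\mathrm{kl}(p\|q)\ge p\log(p/q)+q-p$. The latter gives $\mathrm{kl}(p\|q)\ge p$ whenever $p\ge e^2q$ or $q\ge4p$. Since $e^2<8$ and $4e^2<30$, it follows that
$$p\le8q+\mathrm{kl}(p\|q), \tag{2}$$
$$q>30\rho\ \Longrightarrow\ p\le\mathrm{kl}(p\|\rho)+\mathrm{kl}(p\|q). \tag{3}$$

### B.1 The Hard Distribution

Identify the columns, from left to right, with the leaves of a complete $U$-ary tree of depth $L$. Generate each row independently as follows.

- The root is *alive*, and so is the first child of every alive internal node.
- If an alive node has a next sibling, it *stops* with probability $\rho$, independently of all other choices. If it does not stop, that sibling is alive.
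- All remaining nodes are dead. Alive leaves receive independent uniform signs, and dead leaves receive $0$.

Let $Z_u$ be the block of columns below node $u$, including all $N$ rows. Node $u$ is alive in row $i$ exactly when row $i$ of $Z_u$ is nonzero. Let $\theta_\ell$ record which depth-$\ell$ nodes are alive in which rows. Given $\theta_\ell$, the depth-$\ell$ blocks are independent, and the law of $Z_u$ depends only on the set of rows in which $u$ is alive.

Let $e_\ell(i)$ be the rightmost depth-$\ell$ node alive in row $i$. Then $e_{\ell+1}(i)$ is the last alive child of $e_\ell(i)$, and the answer for row $i$ is the sign at $e_L(i)$.

### B.2 Two Posteriors for Each Block

For the analysis only, *mark* each node with probability $\gamma$, independently of the other nodes and of $Z$. Expectations are over $Z$ and the marks, and every conditioning includes the marks.

Call a node *eligible* if it is the root or its parent is unmarked. Let $C_\ell$ be the set of marked eligible nodes at depth $\ell$. Then
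$$\text{no node of }C_{\ell+1}\text{ has its parent in }C_\ell. \tag{4}$$
For a node $u$ at depth $\ell$, define
$$D_u=\{u\}\cup\{v\in C_\ell:\ v\text{ is left of }u\},\qquad \mathcal K_u=\big(\theta_\ell,\ (Z_v:\ v\text{ at depth }\ell,\ v\notin D_u)\big).$$

For a string $\pi=(r,s_1,\dots,s_\ell)$, let $E_\pi$ be the event
$$\sum_jF_{t,j}\big((r,s_1,\dots,s_{t-1}),Z_j\big)=s_t\quad\text{for all }t\le\ell.$$
This event checks the sums but does not check the advice. Thus $\{\Pi_\ell=\pi\}=E_\pi\cap\{R=r\}$. For each fixed $r$, the events $E_\pi$ partition the sample space.

With $\pi$ and $\mathcal K_u$ set to their realized values, define the random distributions
$$P_u=\mathrm{Law}(Z_u\mid\mathcal K_u,\ \Pi_\ell=\pi),\qquad Q_u=\mathrm{Law}(Z_u\mid\mathcal K_u,\ E_\pi),$$
and the divergences
$$\alpha_u=\mathrm{KL}\big(P_u\,\|\,\mathrm{Law}(Z_u\mid\theta_\ell)\big),\qquad\alpha'_u=\mathrm{KL}(P_u\,\|\,Q_u).$$

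**Lemma B.1 (Information budget).** *Summing over the eligible nodes at depth $\ell$,*
$$\mathbb E\sum_u\alpha_u\le\frac{\lambda+\ell\kappa}{\gamma},\qquad\mathbb E\sum_u\alpha'_u\le\frac\lambda\gamma.$$

*Proof.* The divergence of $\mathrm{Law}(Z\mid\Pi_\ell=\pi)$ from $\mathrm{Law}(Z)$, averaged over $\pi$, is the entropy of $\Pi_\ell$. This is at most $\lambda+\ell\kappa$. By Jensen's inequality, its average divergence from $\mathrm{Law}(Z\mid E_\pi)$ is
$$\sum_\pi\Pr(\Pi_\ell=\pi)\log\frac{\Pr(E_\pi)}{\Pr(\Pi_\ell=\pi)}\le\log\sum_\pi\Pr(E_\pi)\le\lambda.$$

Fix the marks and apply the chain rule to both divergences. Reveal first $\theta_\ell$ and the blocks outside $C_\ell$, and then the blocks of $C_\ell$ from right to left. Just before $Z_u$ is revealed, the known data are exactly $\mathcal K_u$. Also $\mathrm{Law}(Z_u\mid\mathcal K_u)=\mathrm{Law}(Z_u\mid\theta_\ell)$. Hence
$$\mathbb E\sum_{u\in C_\ell}\alpha_u\le\lambda+\ell\kappa,\qquad\mathbb E\sum_{u\in C_\ell}\alpha'_u\le\lambda.$$
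The mark of $u$ is independent of the triple consisting of $\alpha_u$, $\alpha_u'$ and the eligibility of $u$. So these expectations are $\gamma$ times those in the statement. ∎

**Lemma B.2 (Locality).** *For $u$ at depth $\ell\ge1$, the distribution $Q_u$ is determined by the marks, $\Pi_{\ell-1}$ and $(Z_v)_{v\in D_u}$.*

*Proof.* Given $\mathcal K_u$, the blocks in $D_u$ have a product law. This law depends only on their alive rows, which can be read from the realized blocks.

Let $J$ be the set of columns below $D_u$. A candidate value $Z'$ of these columns, completed by the realized columns outside $J$, satisfies $E_\pi$ exactly when, for all $t\le\ell$,
$$\sum_{j\in J}F_{t,j}(\Pi_{t-1},Z'_j)=S_t-\sum_{j\notin J}F_{t,j}(\Pi_{t-1},Z_j).$$
The right side equals $\sum_{j\in J}F_{t,j}(\Pi_{t-1},Z_j)$. So both the product law and the conditioning event depend only on the stated data. ∎

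### B.3 Few Blocks Are Flagged

**Internal nodes.** Reveal $Z_u$ one child at a time, from left to right. After the block $Z_v$ of a child other than the $U$-th, reveal in order the bits
$$\xi_{v,i}=\mathbf 1[v\text{ is alive and stops in row }i],\qquad i=1,\dots,N.$$
These bits are functions of $Z_u$. Let $p_{v,i}$ and $q_{v,i}$ be the probabilities of $\xi_{v,i}=1$ under $P_u$ and $Q_u$, given everything revealed before that bit. The corresponding prior probability is $\rho$ if $v$ is alive in row $i$. Otherwise all three probabilities are $0$.

*Flag* the pair $(u,i)$ if some child $v$ has $\xi_{v,i}=1$ and $q_{v,i}>30\rho$.

**Leaves.** Reveal the column $Z_u$ one row at a time. Let $\bar p_{u,i}$ and $\bar q_{u,i}$ be the probabilities of $Z_{iu}=1$ under $P_u$ and $Q_u$, given the earlier rows. *Flag* $(u,i)$ if $u$ is alive in row $i$ and $|\bar q_{u,i}-\frac12|>\frac18$.

In both cases, the flags of $u$ are functions of $Q_u$ and $Z_u$.

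**Lemma B.3.** *At each depth, the expected number of flagged pairs $(u,i)$ with $u$ eligible is at most*
$$\Phi=64(2\lambda+L\kappa)/\gamma.$$
*At depth $0$ it is at most $2\lambda/\gamma$.*

*Proof.* Fix the marks. For an internal node, (3) and the chain rule bound the expected number of flags by
$$\mathbb E\sum_{v,i}p_{v,i}\,\mathbf 1[q_{v,i}>30\rho]\le\mathbb E(\alpha_u+\alpha'_u).$$
For a flagged pair at a leaf, Pinsker's inequality gives
$$\mathrm{kl}(\bar p\,\|\tfrac12)+\mathrm{kl}(\bar p\,\|\bar q)\ge2(\bar p-\tfrac12)^2+2(\bar p-\bar q)^2\ge(\bar q-\tfrac12)^2>\tfrac1{64}.$$
By the chain rule, a leaf therefore has at most $64\,\mathbb E(\alpha_u+\alpha_u')$ flags in expectation. Now average over the marks and apply Lemma B.1. ∎

### B.4 The Last Block of a Row Is Rarely Flagged

Let $\phi_\ell$ be the expected number of rows $i$ for which $e_\ell(i)$ is eligible and $(e_\ell(i),i)$ is flagged. By Lemma B.3, $\phi_0\le2\lambda/\gamma$.

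**Lemma B.4.** *For $0\le\ell<L$,*
$$\phi_{\ell+1}\le\phi_\ell+(\gamma+e^{-5L})N+240\rho\Phi+\lambda/\gamma.$$

*Proof.* Take a row $i$ counted by $\phi_{\ell+1}$, and write $u=e_\ell(i)$ and $v=e_{\ell+1}(i)$. At least one of four cases occurs.

1. The node $u$ is not eligible. This has probability at most $\gamma$.
2. The node $v$ is the $U$-th child of $u$. This has probability $(1-\rho)^{U-1}\le e^{-5L}$.
3. The node $u$ is eligible and $(u,i)$ is flagged. Such rows contribute at most $\phi_\ell$.
4. Both nodes are eligible, $(v,i)$ is flagged, $\xi_{v,i}=1$ and $q_{v,i}\le30\rho$.

To bound case 4, we count all triples $(u,v,i)$ with its properties, where $u$ is any depth-$\ell$ node and $v$ is one of its first $U-1$ children.

Fix the marks and such a triple. Let $\mathcal F$ consist of $\mathcal K_u$, $\Pi_\ell$ and the part of $Z_u$ revealed before $\xi_{v,i}$. Then $\mathbb E[\xi_{v,i}\mid\mathcal F]=p_{v,i}$, and $\mathcal F$ determines $q_{v,i}$.

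We claim that $\mathcal F$ also determines whether $(v,i)$ is flagged. By Lemma B.2, that flag depends only on $\Pi_\ell$, on $Z_v$, and on the blocks $Z_{v'}$ with $v'\in C_{\ell+1}$ left of $v$. By (4), the parent of such a $v'$ is not in $C_\ell$, so it is either $u$ or a node outside $D_u$. If it is $u$, then $Z_{v'}$ has already been revealed. Otherwise $Z_{v'}$ is part of $\mathcal K_u$. This proves the claim.

Conditioning on $\mathcal F$ and applying (2) now gives
$$\Pr\big((v,i)\text{ flagged},\ \xi_{v,i}=1,\ q_{v,i}\le30\rho\big)\le240\rho\Pr\big((v,i)\text{ flagged}\big)+\mathbb E\,\mathrm{kl}(p_{v,i}\|q_{v,i}).$$
Sum over triples with $u$ and $v$ eligible, and average over the marks. The first terms total at most $240\rho\Phi$ by Lemma B.3. The second terms total at most $\lambda/\gamma$ by the chain rule and Lemma B.1. ∎

### B.5 The Last Sign Is Unpredictable

Fix an eligible leaf $u$ and a row $i$. Condition on $\mathcal K_u$, $\Pi_L$ and the first $i-1$ entries of $Z_u$. These data determine the protocol's prediction, whether $u=e_L(i)$, and whether $(u,i)$ is flagged.

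If $u=e_L(i)$ and the pair is not flagged, the prediction is correct with conditional probability at most
$$\tfrac12+|\bar p-\tfrac12|\le\tfrac58+|\bar p-\bar q|\le\tfrac{11}{16}+2\,\mathrm{kl}(\bar p\,\|\bar q).$$
The last step uses $|t|\le\frac1{16}+4t^2$ and Pinsker's inequality. Summed over all eligible leaves and all rows, the divergence terms contribute at most $2\lambda/\gamma$, by the chain rule and Lemma B.1.

Rows whose last alive leaf is ineligible or flagged number at most $\gamma N+\phi_L$ in expectation. Iterating Lemma B.4, the expected number of correct predictions is at most
$$\tfrac{11}{16}N+\big((L+1)\gamma+Le^{-5L}\big)N+240L\rho\Phi+(L+4)\frac\lambda\gamma.$$
The second term is at most $0.03N$. Since $U\ge10L$, the last two terms are
$$O\Big(\frac{L^4\kappa}{U}+L^2\lambda\Big)=O(c_0N),$$
with absolute implied constants. For small enough $c_0$, the total is at most $3N/4$. This proves Theorem 4.1. ∎

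## Appendix C: From Networks to Sum Protocols

We prove Theorem 3.1. Let $U=\lfloor m^{1/L}\rfloor\ge m^{1/L}/2$. Draw the first $U^L$ columns of $Z$ from the distribution of Theorem 4.1, and set the remaining columns to zero.

**Rounding.** Run the network with every coordinate of every message $f^\ell_{ij}$ rounded toward zero to a multiple of $\delta=(2n\Lambda^2)^{-L}/10$. Let $\epsilon_\ell$ be the largest resulting error in a layer-$\ell$ state. Regularity gives $\epsilon_\ell\le n\Lambda^2(\epsilon_{\ell-1}+\delta)$. Hence $\epsilon_\ell+\delta\le(2n\Lambda^2)^\ell\delta$, and $\epsilon_L\le1/10$.

Predict $y_\iota$ by the sign of the rounded output. By (1), a wrong prediction forces the original network to differ from the softmax output by at least $7/10$. The fraction of wrong predictions is therefore at most $(1/6)/(7/10)<1/4$.

A sum of at most $n$ rounded messages is $\delta$ times an integer vector with entries of size at most $n\Lambda/\delta$. That vector is determined by its residue modulo $\Gamma=2\lceil n\Lambda/\delta\rceil+1$. Put
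$$W=w\log\Gamma=O\big(Lw\log(n\Lambda)\big).$$

**Simulation.** In case (a), let the advice list the rounded attention outputs of all $2m$ memory tokens in all layers, so that $\log|\mathcal R|\le2mLW$. In case (b), these outputs vanish and no advice is needed. Either way, party $j$ can compute every state of its two memory tokens. Everyone can compute the states of the tokens belonging to the zero padding columns.

Inductively, $\Pi_{\ell-1}$ determines the layer-$(\ell-1)$ states of all queries. This holds initially because the query tokens are fixed. In round $\ell$, party $j$ contributes, for each query, the sum of the rounded messages from its two tokens. This contribution is an element of $G=\mathbb Z_\Gamma^{kw}$. Messages from queries and from padding tokens are publicly computable. So $S_\ell$ determines the attention outputs of all queries, and hence their next states.

**Conclusion.** The protocol predicts more than $3N/4$ rows correctly. Suppose that $W\le c_0HU/(2L^4)$. Then $\log|G|=kW\le c_0NU/L^4$. In case (a), $mU\le k$ also gives
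$$\log|\mathcal R|\le c_0HmU/L^3\le c_0N/L^2.$$
This contradicts Theorem 4.1. Hence $W>c_0HU/(2L^4)$, which is the claimed bound. ∎

## Appendix D: The Sigmoid Construction

We prove Theorem 3.2. Treat the $H$ heads in parallel, and fix one head and one attending token. Let $s_j$ be its logits, $v_j$ the values, and $s_*=\max_js_j$. Put
$$T=\log(2n)\max\{1,\,2B^{1/L}/h\},\qquad\Delta_\ell=B^{1-\ell/L}.$$
The token stores a number $\tau$, initially $B$. After $\ell\le L-1$ layers we maintain
$$0\le\tau-s_*\le\Delta_\ell.$$
Logits of the form $\beta(s_j-\tau)+\text{constant}$ are obtained by adding one query coordinate and one constant key coordinate. The same coordinate absorbs any prescribed bias $b$.

**Search layers.** In layer $\ell<L$, put $\beta=hT/\Delta_{\ell-1}$ and $z=\beta(\tau-s_*)\in[0,hT]$. For $r=0,\dots,h-1$, one head computes
$$A_r=\sum_j\sigma\big(\beta(s_j-\tau)+rT\big).$$
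With $t_r=z-rT$, we have $(1+e^{t_r})^{-1}\le A_r\le ne^{-t_r}$. Therefore
$$t_r-\log(2n)\le-\log(2A_r)\le\max\{t_r,0\}.$$

Write $[\cdot]$ for clipping to $[0,T]$, and set $\hat z=\sum_r[-\log(2A_r)]$. Note that $\sum_r[t_r]=z$. The $r$-th summand of $\hat z$ lies between $[t_r]-\log(2n)$ and $[t_r]$. It equals $[t_r]$ unless $0<t_r<T+\log(2n)$, which happens for at most two values of $r$. Hence $0\le z-\hat z\le2\log(2n)$.

The update $\tau\leftarrow\tau-\hat z/\beta$ leaves a nonnegative gap of at most
$$\frac{2\log(2n)\,\Delta_{\ell-1}}{hT}\le\Delta_\ell.$$

**Output layer.** Now $0\le\tau-s_*\le B^{1/L}\le hT$. For $r=0,\dots,h-1$, let
$$u_{rj}=s_j-\tau+rT-\log(4n/\varepsilon).$$
Use $2h$ heads to compute $A_r=\sum_j\sigma(u_{rj})$ and $V_r=\sum_j\sigma(u_{rj})v_j$.

Suppose $A_r\le\varepsilon/2$. The identity $\sigma(u)=e^u(1-\sigma(u))$ shows that each weight $\sigma(u_{rj})/A_r$ is at least $1-\varepsilon/2$ times the corresponding softmax weight. The two distributions are then within $\varepsilon/2$ in total variation, so $V_r/A_r$ is within $\varepsilon$ of the softmax output.

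Some $r$ satisfies $0\le\tau-s_*-rT\le T$. For this $r$,
$$a_0:=\frac{\varepsilon e^{-T}}{8n}\le A_r\le\frac\varepsilon4.$$
Let $\psi$ equal $1$ below $\varepsilon/4$, equal $0$ above $\varepsilon/2$, and be linear in between. The network outputs
$$\frac{\sum_r\psi(A_r)V_r}{\max\{a_0,\ \sum_r\psi(A_r)A_r\}}.$$
On the inputs of interest, the sum in the denominator is at least $a_0$. The output is therefore a convex combination of ratios $V_r/A_r$ with $A_r\le\varepsilon/2$, and its error is at most $\varepsilon$.

**Regularity.** Clip all arguments to their ranges. The heads then have size and Lipschitz constant $\mathrm{poly}(n,h,T,B,M)$. The map $A\mapsto[-\log(2A)]$, extended by $T$ for $A\le0$, is $2e^T$-Lipschitz. The final denominator is at least $a_0$. Thus
$$\log\Lambda=O\big(T+\log(nhBM/\varepsilon)\big),$$
which is the stated bound. ∎
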